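# On Continuous Return Functions which Admit Stationary Optimal Plans in Deterministic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the decision model of Schäl [14] the discount factor, like the reward, may depend on what happens at each stage. If $c_n$ denotes the outcome of the $n$-th stage, the return is

$$R(c_1c_2\dots)=\sum_{n\ge1}\beta(c_1)\cdots\beta(c_{n-1})\,r(c_n), \tag{1.1}$$

and conditions of convergence, continuity and compactness yield a stationary optimal plan. Behind theorems of this kind lies the question of which returns allow a restriction to stationary plans at all. We answer it for returns which are insensitive to rare insertions of outcomes. The set of outcomes is finite. Returns are studied on the ultimately periodic sequences, which are those produced by finite-memory plans in finite deterministic models. We require stationary optimal plans only in such models and only for one decision maker, and we then call the return *positional*.

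The main result concerns long-run returns, i.e. those which ignore every initial segment. Suppose that the return of a periodic sequence changes little when outcomes which already occur in it are inserted at long intervals. Then the return is positional if and only if it is a quasi-convex function of the frequencies of the outcomes (Theorem 5.2). In particular it cannot depend on their order. If only lower semicontinuity is assumed, the order may matter, and we determine exactly which level sets occur. They are described by an analogue of (1.1) whose discount factor takes values in a torsion-free group (Theorem 5.1).

Under a uniform continuity assumption we can dispense with the long-run property. A positional return is then either discounted, in a possibly non-linear way, or a quasi-convex function of the frequencies (Theorem 6.1). We show further that a bounded positional long-run return with the continuity property of the preceding paragraph has an extension which admits stationary optimal plans in finite stochastic models, and for the maximizer in finite stochastic games with perfect information (Theorem 7.1). A corresponding characterization of continuous long-run returns holds for plans with a prescribed finite memory (Theorem 8.1).

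Gimbert and Zielonka [7] gave a necessary and sufficient condition for positional optimality in finite deterministic games, and it was extended to finite memory in [1]. These conditions do not exhibit the form of the return. Explicit descriptions are due to Colcombet and Niwiński [3] for winning conditions which are positional for both players on infinite graphs, and to Chatterjee, Doyen and Singh [2] for linear weighted averages. The work closest to ours is that of Kozachinskiy [10], who described the positional returns which are continuous in the product topology. That topology excludes every non-constant long-run return. For long-run returns, Kopczyński [9], Gimbert [5] and Gimbert and Kelmendi [6] showed that the submixing property is sufficient. It is not necessary in general. Theorem 7.1 shows that, under our continuity assumption, it is necessary up to the values on sequences which are not ultimately periodic.

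Since the models are deterministic, no convexity is at our disposal, and the commutation of outcomes has to be proved. We use Artin's construction of the group of divisorial ideals (cf. [4]) and a theorem of Iwasawa [8]. A related commutativity theorem for length functions on groups is proved in [13]. Ordered groups were used in [11] to construct positional winning conditions.

## 2. The Decision Model

Let $C$ be a finite non-empty set of outcomes, also called letters. We write $C^*$ for the set of finite words, including the empty word $e$. The set $\Omega$ consists of the sequences $xu^\infty=xuuu\dots$ with $x,u\in C^*$, $u\ne e$. A *return* is a function $R:\Omega\to\mathbb R$. A *decision model* consists of

(i) a finite state space $S$;

(ii) finite non-empty sets $D_s$ of actions, $s\in S$;

(iii) a next state $q(s,a)\in S$ and an outcome $c(s,a)\in C$ for each $s\in S$, $a\in D_s$.

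Thus a model is a finite directed graph with labelled edges, and every ultimately periodic path has a return. A stationary plan selects an action $f(s)\in D_s$ for each $s$. It is *optimal* if, for every initial state $s$, its return is at least that of every ultimately periodic path from $s$. As in [14], one plan has to serve all initial states. We call $R$ *positional* if every model has a stationary optimal plan. If a return defined on all of $C^{\mathbb N}$ admits stationary plans which are optimal among all plans, then its restriction to $\Omega$ is positional.

We call $R$ a *long-run return* if $R(xw)=R(w)$ for all $x\in C^*$, $w\in\Omega$. Through $\varphi(u)=R(u^\infty)$, the long-run returns correspond to the functions $\varphi$ on non-empty words with

$$\varphi(uv)=\varphi(vu),\qquad \varphi(u^k)=\varphi(u)\quad(k\ge1). \tag{2.1}$$

The word $vu$ is called a rotation of $uv$. The following facts are well known (cf. [7, 10]).

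**Lemma 2.1.** (a) *A long-run return is positional if and only if, for all non-empty $u,v$,*

$$\varphi(uv)\le\max(\varphi(u),\varphi(v)). \tag{2.2}$$

(b) *If $R$ is positional and $R(xw)<R(xw')$ for some $x\in C^*$, then $R(yw)\le R(yw')$ for all $y\in C^*$.*

*Proof.* (a) Necessity is seen in the model formed by two cycles labelled $u$ and $v$ with one common state. Conversely, a closed walk which is not a simple cycle is, after rotation, the concatenation of two shorter closed walks. By (2.2) and induction, its value does not exceed that of some simple cycle. Choose a simple cycle of maximal value. On the cycle let $f$ follow it, and at the other states from which it is accessible let $f$ follow shortest paths to it. This is optimal at all these states. The remaining states form a smaller model, to which we apply induction.

(b) Let a state $s$ have two actions, after which $w$ or $w'$, respectively, is produced without further choice. Attach paths labelled $x$ and $y$ which end in $s$. Optimality at the beginning of the first path forces the choice of $w'$. Optimality at the beginning of the second gives the assertion. ∎

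## 3. Commutativity Theorem

We use the following theorem of Iwasawa [8] (see also [4]): *a lattice-ordered group in which every non-empty set with an upper bound has a supremum is commutative.* All group orders are invariant under multiplication on both sides.

**Theorem 3.1.** *Let $K$ be a submonoid of a monoid $M$ such that*

(i) *$xy\in K$ implies $yx\in K$;*

(ii) *if $z^nd\in K$ for some $d\in M$ and all $n\ge1$, then $z\in K$;*

(iii) *for each $x\in M$ there is a $y\in M$ with $xy\in K$.*

*Then there are a partially ordered group $G$ and a homomorphism $h:M\to G$ with the following properties.*

(a) *$K=\{x:h(x)\le1\}$. Moreover $h(x)=h(y)$ if $\{d:xd\in K\}=\{d:yd\in K\}$.*

(b) *If the powers $g^n$, $n\ge1$, of an element of $G$ have an upper bound, then $g\le1$.*

(c) *The subgroup $G_0$ generated by $\{g:g\le1\}$ is commutative.*

*Proof.* For $X\subset M$ put

$$X'=\{y\in M: xy\in K\text{ for all }x\in X\}.$$

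By (i) we have $X\subset X''$ and $X'''=X'$. Also $\{1\}'=K$ and $K'=K$. The relation $z\in(XY)'$ is equivalent to $Yz\subset X'$ and, by (i), to $zX\subset Y'$. Hence

$$(XY)'=(X''Y)'=(XY'')'. \tag{3.1}$$

Let $G$ consist of the sets $X=X''$ for which both $X$ and $X'$ are non-empty. Order $G$ by inclusion and put $X\circ Y=(XY)''$. If $\bar x\in X'$ and $\bar y\in Y'$, then $\bar y\bar x\in(XY)'$, because $(y\bar y)(\bar xx)\in K$ for $x\in X$, $y\in Y$. Thus $G$ is closed under the product. The product is monotone, and by (3.1) it is associative with unit $K=\{1\}''$.

Let $X\in G$. Then $X'\in G$, and we show that it is an inverse of $X$. From $XX'\subset K$ we get $K\subset(XX')'$. Conversely let $z\in(XX')'$. Then $X'z\subset X'$, and so $X'z^n\subset X'$ for all $n$. Choosing $x\in X$ and $y\in X'$, we obtain $xyz^n\in K$ for all $n$, whence $z\in K$ by (i) and (ii). Therefore $(XX')'=K$ and $X\circ X'=K$. Thus $G$ is a partially ordered group. A non-empty family $(X_i)$ with an upper bound has the supremum $(\bigcup X_i)''$.

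Put $h(x)=\{x\}''$. This set belongs to $G$ by (iii), and $h$ is a homomorphism by (3.1). Both assertions of (a) follow from the definition. For (b) let $s=\sup_n g^n$. Then $gs\le s$, and so $g\le1$.

Since $\{g:g\le1\}$ is a submonoid invariant under conjugation, $G_0=\{ab^{-1}:a,b\le1\}$. Two such elements $ab^{-1}$ and $cd^{-1}$ have the upper bound $b^{-1}d^{-1}\in G_0$. If $g\in G_0$ and $g\le s$, then $gs^{-1}\le1$, and hence $s\in G_0$. Consequently $G_0$ is lattice-ordered and contains the suprema of its non-empty subsets which are bounded above. Iwasawa's theorem gives (c). ∎

## 4. Continuity Assumptions

The first two assumptions refer to long-run returns. In both, $u$ is an arbitrary non-empty word, and $v$ is an arbitrary word *all of whose letters occur in $u$*.

**Assumption L** (lower semicontinuity). $\varphi(u)\le\liminf_n\varphi(u^nv)$.

**Assumption T** (two-sided continuity). $\varphi(u)=\lim_n\varphi(u^nv)$.

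No uniformity is required. Assumption T holds for the average reward and for the reward per unit time of Markov renewal programming. It holds for every return which depends only on the set of recurring outcomes, such as the upper limit of the rewards or a parity condition. It also holds for many returns which depend on the order of the outcomes, for example the average of any function of $k$ consecutive outcomes.

The third assumption refers to arbitrary returns.

**Assumption U** (uniform continuity). For every $\varepsilon>0$ there is an $m=m(\varepsilon)\ge1$ such that $|R(w)-R(w')|\le\varepsilon$ whenever $w,w'\in\Omega$ have the form

$$w=x_1x_2x_3\dots,\qquad w'=x_1c_1x_2c_2x_3c_3\dots,$$

where each word $x_i$ has length $|x_i|\ge m$ and each $c_i$ is a letter or empty.

Assumption U holds for (1.1) with $0\le\beta<1$, and more generally for every continuous function on $C^{\mathbb N}$. It holds for averages of functions of $k$ consecutive outcomes, and it is preserved under sums and maxima.

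The sequence $(u^nv)^\infty$ arises from $u^\infty$ by $|v|$ rounds of insertions at distances at least $n$. Hence a long-run return satisfying Assumption U satisfies

$$\varphi(u)=\lim_n\varphi(u^nv)\quad\text{for all }u\ne e\text{ and all }v\in C^*, \tag{4.1}$$

and in particular Assumption T.

## 5. Long-Run Returns

For $\emptyset\ne B\subset C$ let $W_B$ be the set of words whose set of letters is exactly $B$. Let $\Gamma$ be a group and $\beta:B\to\Gamma$ a map, extended multiplicatively to $B^*$. For $r:\Gamma\times B\to\mathbb R$ we write

$$r(\gamma,c_1\dots c_n)=\sum_{k=1}^n r\big(\gamma\beta(c_1\dots c_{k-1}),c_k\big).$$

Then

$$r(\gamma,uv)=r(\gamma,u)+r(\gamma\beta(u),v). \tag{5.1}$$

If $\Gamma$ is the multiplicative group of positive numbers and $r(\gamma,c)=\gamma\,r(c)$, then $r(1,u)$ is a partial sum of (1.1).

**Theorem 5.1.** *For a non-empty set $K\subset W_B$ the following statements are equivalent.*

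(a) *$K=\{u\in W_B:\varphi(u)\le t\}$ for some real $t$ and some positional long-run return satisfying Assumption L.*

(b) *There are a torsion-free group $\Gamma$, a map $\beta:B\to\Gamma$ and a set $\mathcal R$ of real functions on $\Gamma\times B$ such that*

$$K=\{u\in W_B:\ \beta(u)=1,\ \ r(\gamma,u)\le0\ \text{ for all }\gamma\in\Gamma,\ r\in\mathcal R\}. \tag{5.2}$$

*Proof.* Assume (b), and put $\varphi=0$ on $K$ and $\varphi=1$ on all other non-empty words. By (5.1), $K$ is closed under concatenation, which gives (2.2). If $\beta(uv)=1$, then $\beta(vu)=1$ and $r(\gamma,vu)=r(\gamma\beta(v),uv)$. If $\beta(u^k)=1$, then $\beta(u)=1$ and $r(\gamma,u^k)=k\,r(\gamma,u)$. This proves (2.1).

Let the letters of $v$ occur in $u$, and let $u^nv\in K$ for infinitely many $n$. Then $u\in W_B$, and $\beta(u)$ has finite order, so that $\beta(u)=1$. From $n\,r(\gamma,u)+r(\gamma,v)\le0$ for infinitely many $n$ we obtain $r(\gamma,u)\le0$. Thus $u\in K$. Hence Assumption L holds, and (a) follows with $t=0$.

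Now assume (a). The proof of (b) has four steps.

1) *An ordered group.* By (2.1) and (2.2), $K$ is closed under rotation and concatenation, and $u^k\in K$ implies $u\in K$. For each $c\in B$, a suitable rotation of an element of $K$ has the form $c\bar c$ with $\bar c\in B^*$. For $u\in K$ we then have

$$cu\bar c\in K,\qquad \bar cuc\in K, \tag{5.3}$$

since these words are rotations of $u(\bar cc)$ and $u(c\bar c)$.

We apply Theorem 3.1 to the monoid $W_B\cup\{e\}$ and its submonoid $K\cup\{e\}$. Condition (i) is clear, and (ii) follows from Assumption L. For (iii), given $x=c_1\dots c_k$, take $y=\bar c_k\dots\bar c_1u$ with $u\in K$ and use (5.3) repeatedly.

The resulting homomorphism $h$ extends to $B^*$. Indeed, for $x\in B^*$ and $y,z\in W_B$ we have $h(z)h(xy)=h(zx)h(y)$. Hence $h(xy)h(y)^{-1}$ does not depend on $y$, and we take it as the definition of $h(x)$. The extension is multiplicative, because

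$$h(x_1x_2y)h(y)^{-1}=h(x_1x_2y)h(x_2y)^{-1}\cdot h(x_2y)h(y)^{-1}.$$

We have $K=\{u\in W_B:h(u)\le1\}$.

2) *The discount factor.* Let $H$ and $N$ be the subgroups of $G$ generated by $h(B)$ and $h(K)$, respectively. By Theorem 3.1(c), $N$ is commutative. Its elements therefore have the form $h(u')h(u)^{-1}$ with $u,u'\in K$. For $c\in B$ and $u\in K$,

$$h(c)h(u)h(c)^{-1}=h(cu\bar c)\,h(c\bar c)^{-1},\qquad h(c)^{-1}h(u)h(c)=h(\bar cc)^{-1}h(\bar cuc).$$

By (5.3), $N$ is normal in $H$. Put $\Gamma=H/N$ and $\beta(x)=h(x)N$. Then $\beta=1$ on $K$. Since $\beta(c)^{-1}=\beta(\bar c)$, every element of $\Gamma$ has the form $\beta(x)$ with $x\in B^*$.

Suppose that $\beta(x)^k=1$ for some $k\ge1$. Then $h(x)^k=h(u')h(u)^{-1}\le h(u)^{-1}$ with $u,u'\in K$. As $h(u)\le1$, it follows that

$$h(ux)^k\le h(u)h(x)^k\le1.$$

Hence $(ux)^k\in K$, so that $ux\in K$ and $\beta(x)=1$. Thus $\Gamma$ is torsion-free.

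3) *Separation.* In this step the countable group $N$ is written additively. Put $P=\{a\in N:a\le0\}$, so that $N=P-P$. We claim that for each $a\in N\setminus P$ there is a homomorphism $\lambda:N\to\mathbb R$ with $\lambda\le0$ on $P$ and $\lambda(a)>0$.

By Theorem 3.1(b),

$$nb+d\in P\ \text{ for all }n\ge1\quad\text{implies}\quad b\in P. \tag{5.4}$$

Suppose that $kb\in P$ for some $k\ge1$. As $N=P-P$, there is a $d\in P$ with $jb+d\in P$ for $0\le j<k$. Then (5.4) gives $b\in P$. It follows that $N$ is torsion-free and embeds in the rational vector space $N\otimes\mathbb Q$, and that the rational cone $\bar P$ generated by $P$ meets $N$ in $P$. Clearing denominators shows that (5.4) holds for $\bar P$ in this space.

Enumerate $P$ as $p_1,p_2,\dots$, repetitions being allowed. By (5.4) we can choose positive rationals $\varepsilon_i$ successively so that

$$a+\varepsilon_1p_1+\dots+\varepsilon_kp_k\notin\bar P\quad\text{for all }k. \tag{5.5}$$

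Let $Q$ be the set of finite sums $\sum t_ip_i$ with rational $t_i\ge-\varepsilon_i$. It is rationally convex and absorbing, it contains $\bar P$, and by (5.5) it does not contain $a$. Its gauge $\mu(b)=\inf\{s\in\mathbb Q:s>0,\ b\in sQ\}$ is finite and sublinear over $\mathbb Q$. It vanishes on $P$, and $\mu(a)\ge1$. The Hahn–Banach theorem, which holds with the usual proof for real-valued functionals on rational vector spaces, gives an additive $\lambda\le\mu$ with $\lambda(a)=\mu(a)$. This proves the claim.

4) *The rewards.* Choose representatives $\sigma(\gamma)\in H$ of the cosets $\gamma\in\Gamma$, with $\sigma(1)=1$. For every homomorphism $\lambda:N\to\mathbb R$ with $\lambda\le0$ on $P$ put

$$r_\lambda(\gamma,c)=\lambda\big(\sigma(\gamma)\,h(c)\,\sigma(\gamma\beta(c))^{-1}\big),$$

and let $\mathcal R$ be the set of these functions. If $\beta(u)=1$, then telescoping gives

$$r_\lambda(\gamma,u)=\lambda\big(\sigma(\gamma)h(u)\sigma(\gamma)^{-1}\big).$$

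For $u\in K$ the argument of $\lambda$ lies in $P$, so that $r_\lambda(\gamma,u)\le0$. If $u\in W_B\setminus K$ and $\beta(u)=1$, then $h(u)\in N\setminus P$, and step 3 yields a $\lambda$ with $r_\lambda(1,u)>0$. This proves (5.2). ∎

We write $\nu(u)$ for the vector of relative frequencies of the letters in $u$, and put $\nu(xu^\infty)=\nu(u)$. A function $\psi$ is *quasi-convex* if $\psi(p'')\le\max(\psi(p),\psi(p'))$ whenever $p,p',p''$ belong to its domain and $p''$ lies on the segment from $p$ to $p'$. A long-run return is *monotone* if $C$ carries a total order such that replacing a letter of $u$ by a smaller one never increases $\varphi(u)$.

**Theorem 5.2.** *Let $R$ be a long-run return which satisfies Assumption T, or which is monotone and satisfies Assumption L. Then $R$ is positional if and only if*

$$R(w)=\psi(\nu(w)),\qquad w\in\Omega,$$

*for a quasi-convex function $\psi$ on the rational probability vectors on $C$.*

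*Proof.* Since $\nu(uv)$ lies between $\nu(u)$ and $\nu(v)$, sufficiency follows from Lemma 2.1(a).

Let $R$ be positional and $\nu(u)=\nu(u')$. Both words belong to the same set $W_B$. Fix $t>\varphi(u)$ and represent $K=\{v\in W_B:\varphi(v)\le t\}$ in the form (5.2). We show that $\beta(c)=1$ for all $c\in B$.

Under Assumption T we have $u^n\in K$ and $u^nc\in K$ for large $n$, whence $\beta(c)=1$. In the monotone case let $c_0$ be the least letter of $B$. Replacing one occurrence of $c$ in $uu$ by $c_0$ gives another word of $K$. Hence $\beta(c)=\beta(c_0)$ for all $c\in B$. Now $\beta(c_0)^{|u|}=\beta(u)=1$, and $\Gamma$ is torsion-free, so that $\beta(c_0)=1$.

In both cases $r(\gamma,v)=|v|\sum_c\nu(v)(c)\,r(\gamma,c)$ for $v\in W_B$. Thus $u\in K$ implies $u'\in K$. Letting $t$ decrease to $\varphi(u)$ and interchanging $u$ and $u'$, we obtain $\varphi(u)=\varphi(u')$. Hence $\varphi=\psi\circ\nu$ for some $\psi$. Every rational point strictly between $\nu(u)$ and $\nu(v)$ has the form $\nu(u^iv^j)$. So $\psi$ is quasi-convex by (2.1) and (2.2). ∎

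Neither half of Assumption T suffices by itself. First let $B=C=\{a,b,c\}$, with discount factors $2,\tfrac12,1$ and rewards $3,0,-2$, and let $\mathcal R$ consist of the function $r(\gamma,\cdot)=\gamma\,r(\cdot)$. The set (5.2) contains $acb$ but not $abc$. By Theorem 5.1 there is a positional long-run return which satisfies Assumption L and depends on the order of the outcomes.

Secondly, let $C=\{0,1\}$, and put $\varphi(u)=0$ if $u^\infty$ contains $00$ and $\varphi(u)=1$ otherwise. This is an example of the type considered in [9]. If $\varphi(u)=\varphi(v)=0$, then one of the two words contains $00$, or both begin and end with $0$. Hence (2.2) holds. The return is monotone and satisfies $\limsup_n\varphi(u^nv)\le\varphi(u)$, but $\varphi(01)\ne\varphi(0011)$.

## 6. General Returns

Let $V\subset\mathbb R$ be compact and non-empty. Let $T_c:V\to V$, $c\in C$, and $g:V\to\mathbb R$ be continuous and non-decreasing. Suppose that the diameter of $T_{c_1}\cdots T_{c_n}(V)$ tends to zero as $n\to\infty$, uniformly in $c_1,\dots,c_n$. Then

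$$F(c_1c_2\dots)=\lim_nT_{c_1}\cdots T_{c_n}(z)$$

exists and does not depend on $z\in V$. We call $R=g\circ F$ *recursively discounted* (cf. Koopmans [12] and Kozachinskiy [10]). The return (1.1) with $0\le\beta<1$ corresponds to $T_c(z)=r(c)+\beta(c)z$.

**Theorem 6.1.** *A return $R:\Omega\to\mathbb R$ is positional and satisfies Assumption U if and only if one of the following holds:*

(i) *$R$ is recursively discounted;*

(ii) *$R=\psi\circ\nu$ for a continuous quasi-convex function $\psi$ on the simplex of probability vectors on $C$.*

The following lemma separates the two cases.

**Lemma 6.2.** *Let $R$ be positional and satisfy Assumption U. If $R$ is not a long-run return, then it extends to a continuous function on $C^{\mathbb N}$.*

*Proof.* Inserting one letter at a time, we see from Assumption U that for each fixed word $v$

$$\sup\{|R(xvw)-R(xw)|:\ |x|\ge n,\ w\in\Omega\}\to0\qquad(n\to\infty). \tag{6.1}$$

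As $R$ is not a long-run return, there are a periodic sequence $w_0=u^\infty$ and words $v,v'$ with

$$\eta=R(v'w_0)-R(vw_0)>0.$$

Put $m=m(\eta/4)$. Suppose that $w,\tilde w\in\Omega$ differ only at positions in one residue class modulo $m+1$. Deleting these positions from either sequence gives the same element of $\Omega$. Therefore

$$|R(xw)-R(x\tilde w)|\le\eta/2\quad\text{if }|x|\ge m. \tag{6.2}$$

For $0\le j\le m+1$ let $\Omega_j$ be the set of $w\in\Omega$ which agree with $w_0$ outside the residue classes $1,\dots,j$. Thus $\Omega_0=\{w_0\}$ and $\Omega_{m+1}=\Omega$. We prove by induction on $j$ that

$$\delta_j(n)=\sup\{|R(xw)-R(xw_0)|:\ |x|\ge n,\ w\in\Omega_j\}\to0\qquad(n\to\infty).$$

This is trivial for $j=0$. Assume it for some $j\le m$, and choose a power $y$ of $u$ with $|y|\ge m$ and $\delta_j(|y|)<\eta/2$. Every $w\in\Omega_{j+1}$ differs from an element of $\Omega_j$ only in one residue class. Since $yw_0=w_0$, we obtain from (6.2)

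$$|R(vyw)-R(vw_0)|<\eta,\qquad |R(v'yw)-R(v'w_0)|<\eta.$$

Hence $R(vyw)<R(v'w_0)$ and $R(vw_0)<R(v'yw)$. By Lemma 2.1(b),

$$R(xvyw)\le R(xv'w_0),\qquad R(xvw_0)\le R(xv'yw)\qquad\text{for all }x\in C^*.$$

The words $v,v',y$ do not depend on $w$. By (6.1) they can be removed from these inequalities with an error which tends to zero as $|x|\to\infty$, uniformly in $w$. Thus $\delta_{j+1}(n)\to0$.

The case $j=m+1$ says that $R$ is uniformly continuous on the dense subset $\Omega$ of $C^{\mathbb N}$. ∎

*Proof of Theorem* 6.1. Let $R$ be positional and satisfy Assumption U.

Suppose first that $R$ is a long-run return. By (4.1) and Theorem 5.2, $R=\psi\circ\nu$ with $\psi$ quasi-convex on the rational points. Let $p\ne p'$ be rational probability vectors with $d=\frac12\|p-p'\|_1\le1/(m(\varepsilon)+1)$, and let $n$ be a common denominator. Take a word containing each letter $c$ exactly $n\min(p(c),p'(c))$ times. Its length is $n(1-d)$, so it can be cut into $nd$ blocks of length at least $m(\varepsilon)$. By inserting one suitable letter after each block we obtain a word with frequencies $p$, and likewise one with frequencies $p'$. Hence $|\psi(p)-\psi(p')|\le2\varepsilon$. Thus $\psi$ extends to a continuous function on the simplex, which is again quasi-convex. This is case (ii).

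Otherwise $R$ extends continuously to $C^{\mathbb N}$ by Lemma 6.2, and we are in the situation treated in [10]. We include the short argument. The conclusion of Lemma 2.1(b) extends to $C^{\mathbb N}$ by continuity. Hence the continuous function

$$F(w)=\sum_{x\in C^*}(2|C|)^{-|x|}R(xw)$$

satisfies $F(w)\le F(w')$ if and only if $R(xw)\le R(xw')$ for all $x$. There are therefore non-decreasing maps $T_c$ and $g$ on $V=F(C^{\mathbb N})$ with $F(cw)=T_c(F(w))$ and $R=g\circ F$. They are continuous because $F$ is a quotient map onto $V$. The condition on the diameters follows from the uniform continuity of $F$. This is case (i).

Conversely, in case (ii) the return is positional by Lemma 2.1(a). Assumption U holds because the insertions change $\nu$ by at most $2/(m+1)$ in the $\ell_1$-norm. In case (i), $F$ and $R$ are continuous on $C^{\mathbb N}$, so that Assumption U holds. In a given model let $v^*(s)$ be the maximum of $F$ over all paths from $s$. Then

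$$v^*(s)=\max_{a\in D_s}T_{c(s,a)}\big(v^*(q(s,a))\big).$$

Let $f(s)$ attain this maximum, and let $c_1c_2\dots$ be the outcomes under $f$ from $s$. Iteration gives $v^*(s)\in T_{c_1}\cdots T_{c_n}(V)$ for all $n$, whence $v^*(s)=F(c_1c_2\dots)$. Since $g$ is non-decreasing, $f$ is optimal. ∎

It is essential here that one plan serves all initial states. For $C=\{0,1\}$, the maximum of $\sum2^{-n}c_n$ and the frequency of the letter $1$ satisfies Assumption U and is of neither type. For each single initial state, however, it is maximized by a stationary plan.

## 7. Stochastic Models

A function $R^*$ on $C^{\mathbb N}$ is *shift-invariant* if $R^*(cw)=R^*(w)$ for all $c$ and $w$. It is *submixing* if $R^*(w)\le\max(R^*(w'),R^*(w''))$ whenever $w$ is partitioned into two infinite subsequences $w'$ and $w''$.

Let $R^*$ be bounded, Borel measurable, shift-invariant and submixing. Gimbert [5] proved that its expectation is maximized by a deterministic stationary plan in every finite Markov decision process. By Gimbert and Kelmendi [6], the maximizing player also has a deterministic stationary optimal strategy in every finite zero-sum stochastic game with perfect information, the outcomes being attached to the state-action pairs.

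**Theorem 7.1.** *Let $R$ be a bounded long-run return satisfying Assumption T. Then*

$$R^*(c_1c_2\dots)=\limsup_{i\to\infty}\ \limsup_{n\to\infty}\ \varphi(c_i\dots c_n)$$

*is a bounded, Borel measurable, shift-invariant extension of $R$, and the following statements are equivalent.*

(a) *$R$ is positional.*

(b) *$R^*$ is submixing.*

(c) *In every finite Markov decision process, one deterministic stationary plan maximizes the expectation of $R^*$ among all plans, for all initial states.*

(d) *In every finite zero-sum stochastic game with perfect information and payoff $R^*$, the maximizer has a deterministic stationary optimal strategy.*

*Proof.* Boundedness, measurability and shift-invariance are clear. If $c_1c_2\dots=xu^\infty$ and $i>|x|$, then $c_i\dots c_n=\tilde u^kv$, where $\tilde u$ is a fixed rotation of $u$ and $v$ is one of its finitely many prefixes. By Assumption T the inner limit is $\varphi(u)$. So $R^*$ extends $R$.

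Assume (a), and let $w$ be partitioned into infinite subsequences $w'$ and $w''$. For fixed $i$ and large $n$, the segment $c_i\dots c_n$ of $w$ is partitioned into non-empty segments $x'$ of $w'$ and $x''$ of $w''$. Theorem 5.2 and (2.2) give

$$\varphi(c_i\dots c_n)=\varphi(x'x'')\le\max(\varphi(x'),\varphi(x'')).$$

The right endpoints of $x'$ and $x''$ tend to infinity with $n$, and their left endpoints tend to infinity with $i$. Taking the two upper limits yields (b). The quoted theorems show that (b) implies (c) and (d). Each of these contains (a) as a special case. ∎

The discounted case behaves differently. By [10, Section 9], a continuous function on $C^{\mathbb N}$ which admits stationary optimal plans in all finite Markov decision processes, with outcomes attached to the transitions, has the form (1.1) with $0\le\beta<1$. Now extend the returns of Theorem 6.1 to $C^{\mathbb N}$, by continuity in case (i) and by Theorem 7.1 in case (ii). Those which retain stationary optimal plans under random transitions are exactly the returns (1.1) with $0\le\beta<1$ and the returns of case (ii).

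## 8. Plans with Finite Memory

A *memory* is a finite set $Z$ with an initial element $z_0$ and an updating rule $(z,c)\mapsto z\cdot c$, extended to words. We assume that every element is accessible from $z_0$. A *$Z$-plan* selects its action as a function of the present state and of $z_0\cdot x$, where $x$ is the word of past outcomes. It is optimal if it is so for every initial state, in the sense of Section 2.

Put $M_z=\{u\in C^*:z\cdot u=z\}$. A non-empty $u\in M_z$ describes a closed walk in $Z$. We write $\nu(z,u)$ for the vector of relative frequencies of the transitions, i.e. the elements of $Z\times C$, along this walk.

**Theorem 8.1.** *Let $R$ be a long-run return satisfying* (4.1), *and let $Z$ be a memory. Every decision model has an optimal $Z$-plan if and only if there is a quasi-convex function $\psi$ on the set of vectors $\nu(z,u)$ such that*

$$\varphi(u)=\psi(\nu(z,u))\qquad\text{for all }z\in Z,\ u\in M_z\setminus\{e\}.$$

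*Proof.* If $\psi$ exists, then (2.2) holds whenever $u$ and $v$ belong to the same $M_z$. This is all that the proof of Lemma 2.1(a) requires in the product model with state space $S\times Z$. A stationary optimal plan of that model is an optimal $Z$-plan.

Conversely, suppose that optimal $Z$-plans always exist. Consider a path labelled $x$, where $z_0\cdot x=z$, which leads to a state with two cycles labelled $u,v\in M_z$. The memory equals $z$ at every visit to this state. Hence (2.2) holds on each $M_z$.

Take two closed walks with the same frequency vector. After passing to rotations and powers, they are given by words $u,u'\in M_o$, for some $o\in Z$, which use each transition equally often. Fix $t>\varphi(u)$. In the following, $z$ ranges over the elements visited by these walks. Put

$$K_z=\{x\in M_z:\ x=e\text{ or }\varphi(x)\le t\}.$$

Some rotation $\tilde u$ of $u$ lies in $K_z$. By (4.1), for each $x\in M_z$ we have $x\tilde u^n\in K_z$ for large $n$. Together with (2.1), (2.2) and (4.1), this shows that Theorem 3.1 applies to $K_z\subset M_z$. The homomorphism $h_z$ takes its values in the commutative group $G_0$, since $h_z(x)=h_z(x\tilde u^n)h_z(\tilde u)^{-n}$. We write $h=h_o$ additively.

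Let the words $p,p'$ lead from $o$ to $z$, let $y,y'$ lead from $z$ to $o$, and let $d\in M_o$. The words

$$(py)(py)(p'y')d\qquad\text{and}\qquad(py)(p'y)(py')d$$

have the rotations $(yp)(yp')(y'dp)$ and $(yp')(yp)(y'dp)$. These have the same image under $h_z$. Hence the two displayed words belong to $K_o$ simultaneously. By Theorem 3.1(a) and cancellation,

$$h(py)-h(p'y)=h(py')-h(p'y'). \tag{8.1}$$

Fix words $p_z$ leading from $o$ to $z$, with $p_o=e$. For $p$ leading from $o$ to $z$ put $\Phi(p)=h(py)-h(p_zy)$, where $y$ leads from $z$ to $o$. By (8.1) this does not depend on $y$. If $(z,c)$ is a transition of our walks and $y'$ leads from $z\cdot c$ to $o$, then adding and subtracting $h(p_zcy')$ gives

$$\Phi(pc)=\Phi(p)+\Phi(p_zc).$$

Thus $h(u)=\Phi(u)$ is the sum of the terms $\Phi(p_zc)$ over the transitions of $u$, and the same holds for $u'$. So $h(u')=h(u)$, and $\varphi(u')\le t$. Letting $t$ decrease to $\varphi(u)$ and using symmetry, we get $\varphi(u)=\varphi(u')$. Hence $\psi$ is well defined.

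Finally, let the frequency vector of a closed walk lie strictly between those of two others. This walk uses exactly the transitions of the other two, so these two have a common element $z$. After rotation they are given by words $u,v\in M_z$, and the intermediate vector is $\nu(z,u^iv^j)$ for suitable $i,j$. Quasi-convexity now follows from (2.2). ∎

## References

1. Bouyer, P., Le Roux, S., Oualhadj, Y., Randour, M., Vandenhove, P.: Games where you can play optimally with arena-independent finite memory. Logical Methods Comput. Sci. **18**, no. 1 (2022).
2. Chatterjee, K., Doyen, L., Singh, R.: On memoryless quantitative objectives. Proc. FCT 2011; arXiv:1104.3211.
3. Colcombet, T., Niwiński, D.: On the positional determinacy of edge-labeled games. Theoret. Comput. Sci. **352**, 190–196 (2006).
4. Fuchs, L.: Partially ordered algebraic systems. Oxford: Pergamon Press 1963.
5. Gimbert, H.: Pure stationary optimal strategies in Markov decision processes. Proc. STACS 2007, Lecture Notes in Computer Science **4393**, 200–211 (2007).
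6. Gimbert, H., Kelmendi, E.: Submixing and shift-invariant stochastic games. Internat. J. Game Theory **52** (2023); arXiv:1401.6575.
7. Gimbert, H., Zielonka, W.: Games where you can play optimally without any memory. Proc. CONCUR 2005, Lecture Notes in Computer Science **3653**, 428–442 (2005).
8. Iwasawa, K.: On the structure of conditionally complete lattice-groups. Japan. J. Math. **18**, 777–789 (1943).
9. Kopczyński, E.: Half-positional determinacy of infinite games. Proc. ICALP 2006, Lecture Notes in Computer Science **4052**, 336–347 (2006).
10. Kozachinskiy, A.: Continuous positional payoffs. Logical Methods Comput. Sci. **19**, no. 3 (2023); arXiv:2012.09047.
11. Kozachinskiy, A.: Energy games over totally ordered groups. Proc. CSL 2024.
12. Koopmans, T.C.: Stationary ordinal utility and impatience. Econometrica **28**, 287–309 (1960).
13. Polymath, D.H.J.: Homogeneous length functions on groups. Algebra Number Theory **12**, 1773–1786 (2018).
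14. Schäl, M.: On continuous dynamic programming with discrete time-parameter. Z. Wahrscheinlichkeitstheorie verw. Geb. **21**, 279–288 (1972).
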